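# VIOLATION OF ELLIPTICAL SYMMETRY: THE EXACT MINIMAX RISK OF LINK-FREE REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose that a response depends on a $d$-dimensional regressor $x$ only through $\beta'x$, by way of an unknown link function. When $x$ is not elliptically symmetric, slicing regression can be biased. Duan and Li bounded the squared sine of its asymptotic error by $B=\min\{1,\tau(1-\lambda)/[\lambda(1-\tau)]\}$, where $\lambda$ is the leading eigenvalue of the inverse regression and $\tau$ is a projection index measuring the departure from symmetry. We show that this bias belongs to the problem and not to the method. Over all models with eigenvalue at least $\lambda$, index at most $\tau$ and bounded kurtosis, the minimax risk tends to $\min\{B,1-1/d\}$ as the sample size and then the number of slices increase. With $K$ indices, sliced inverse regression is asymptotically minimax whenever the corresponding bounds are at most $1-1/\lfloor d/K\rfloor$. For one index, and for $x$ having a density given the response, we also determine exactly which directions a valid test can reject.

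In high dimensions, a Lipschitz link does not help efficient procedures. For single-index models with Lipschitz links, finitely many response values and design densities within a large constant factor of the normal, exhaustive search is consistent with slightly more than $d\log d$ observations. Yet no statistical query algorithm with a given polynomial budget improves on $B$ by a fixed amount once the Lipschitz constant is large enough. Under a standard lattice assumption, the same holds for every polynomial-time estimator if that constant may grow as a small power of $d$.

*Key words and phrases.* Elliptical symmetry, inverse regression, linearity condition, minimax bias, partial identification, statistical–computational gap.

**1. Introduction.** A link-free method estimates the slope in the general regression model

$$y=g(\beta'x,\varepsilon),\qquad \varepsilon\text{ independent of }x, \tag{1.1}$$

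without knowledge of $g$ or of the law of $\varepsilon$. Here $\beta$ is a $d\times K$ matrix of rank $K<d$, and the estimand is its column space. The best known such method is the slicing regression of Duan and Li (1991a), called sliced inverse regression by Li (1991). It asks very little of the link, but it requires $E(x\mid\beta'x)$ to be linear. Imposed for every $\beta$, this amounts to elliptical symmetry of $x$ [Eaton (1986)].

Actual designs are seldom exactly elliptical. For $K=1$, Duan and Li measured the violation by a projection index $\tau^{\sup}$. This is the largest $R^2$ in the nonparametric regression of one linear combination of $x$ on another that is uncorrelated with it. Suppose that $\tau^{\sup}\le\tau$ and that the leading eigenvalue of the inverse regression is at least $\lambda$. Their Theorem 6.1 shows that the population slicing estimate $\tilde\beta$ satisfies

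$$\sin^2(\tilde\beta,\beta)\le B(\lambda,\tau)=\min\Big\{1,\ \frac{\tau/(1-\tau)}{\lambda/(1-\lambda)}\Big\}. \tag{1.2}$$

Much later work has aimed to remove this bias. Ruud (1986) and Cook and Nachtsheim (1994) reweight the design, and Babichev and Bach (2018) use its score function. Xia, Tong, Li and Zhu (2002), Li and Dong (2009) and Ma and Zhu (2012) replace the eigenvalue problem by nonconvex criteria or estimating equations. Diakonikolas, Kane and Ma (2026) give efficient learning algorithms for log-concave designs. In other directions, Hall and Li (1993) showed that in suitable high-dimensional designs the violation is small for most $\beta$, and Li (1997) studied the confounding that it causes. Duan and Li (1991b) showed that the analogous bound for least squares is attained by least squares itself. The minimax theory of Tan, Shi and Yu (2020) and Lin, Li, Huang and Liu (2021) concerns designs for which linearity holds exactly.

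These results leave open how well the best estimator can do when symmetry holds only approximately. We answer this question with the exact constant.

After extending (1.2) to $K$ indices in Section 2, we construct least favorable designs in Section 3. Section 4 contains the minimax theorem. Under a kurtosis bound, and as the number of slices grows, the limiting minimax risk for $K=1$ is $\min\{B(\lambda,\tau),1-1/d\}$. The second term is the risk of a random guess. For $K$ indices with eigenvalues at least $\lambda_1,\dots,\lambda_K$, the limit is $\sum_kB(\lambda_k,\tau)$, provided that no term exceeds $1-1/\lfloor d/K\rfloor$. Slicing thus plays the part under design violation that the median plays under contamination [Huber (1964)].

Section 5 treats individual distributions, with $K=1$ and $x$ having a density given $y$. A direction $b$ can be rejected if and only if the second eigenvalue of $\operatorname{Cov}[E(x\mid b'x,y)]$ exceeds $\tau$. A test that slices on both $b'x$ and $y$ attains this boundary.

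Section 6 restricts the model, again with $K=1$, until $\beta$ can be estimated consistently. The bound (1.2) then reappears, with the same constant, as the limit of efficient computation. This is unconditional for statistical query algorithms, and it rests on a lattice assumption for general algorithms. Known hardness results for normal single-index models [Song, Zadik and Bruna (2021), Damian, Pillaud-Vivien, Lee and Bruna (2024)] use links whose inverse regression is negligible. Here $\lambda$ can be close to one and $\tau$ close to zero.

The idea of hiding one variable in the fine digits of another is due to Shah and Peters (2020), who used it for conditional independence testing. The main new step here is to do this while controlling the nonlinearity of every projection of the design, with no loss in the constant. Section 6 also uses the moment matching method of Diakonikolas, Kane and Stewart (2017), and rejection sampling as in Bruna, Regev, Song and Tang (2021) and Tiegel (2023).

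REMARK 1.1. The least favorable links and designs oscillate. Our lower bounds make no claim about narrower models, such as monotone links or log-concave designs.

**2. Bias bound.** Let $x$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$. Eigenvalues of covariance matrices, and angles, are taken with respect to $\Sigma$. Lengths $|\cdot|$, unit vectors and operator norms $\|\cdot\|$ are Euclidean. For any random element $z$, put

$$\Lambda(z)=\operatorname{Cov}[E(x\mid z)],\qquad \nu(z)=\text{the }(K+1)\text{th largest eigenvalue of }\Lambda(z).$$

Neither decreases when $z$ is replaced by a more informative variable. The projection index is $\tau^{\sup}=\sup_b\nu(b'x)$, where $b$ ranges over the $d\times K$ matrices of rank $K$. The loss $L(\hat\beta,\beta)$ is the sum of the squared sines of the principal angles between the two column spaces.

Partition the line into $H$ intervals, fixed in advance. Let $\tilde y$ be the slice containing $y$, and let $\Gamma=\Lambda(\tilde y)$. Write $p_h$ for the probability of slice $h$ and $\xi_h$ for the mean of $x$ in it. With hats denoting sample versions, let

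$$\hat\Gamma=\sum_h\hat p_h(\hat\xi_h-\bar x)(\hat\xi_h-\bar x)'.$$

The *slicing estimate* $\hat\beta$ consists of the first $K$ eigenvectors of $\hat\Gamma$ with respect to the sample covariance matrix $\hat\Sigma$. It is arbitrary if $\hat\Sigma$ is singular.

Fix $0<\tau<1$, $\kappa>3$ and $1>\lambda_1\ge\dots\ge\lambda_K>0$. We use three conditions.

(DC.1) $\tau^{\sup}\le\tau$.

(DC.2) $E[u'(x-\mu)]^4\le\kappa(u'\Sigma u)^2$ for all $u$.

(DC.3) The $k$th eigenvalue of $\Gamma$ is at least $\lambda_k$, for $k=1,\dots,K$.

Let $\mathcal M_H$ be the class of models (1.1) that satisfy all three.

LEMMA 2.1. *Let $\mu=0$ and $\Sigma=I$, and let $\tilde y$ be any variable with $H$ values. Put $G=\hat\Sigma^{-1/2}\hat\Gamma\hat\Sigma^{-1/2}$ and $\delta=\min\{1,\|G-\Gamma\|+\|\hat\Sigma-I\|\}$, with $\delta=1$ if $\hat\Sigma$ is singular. For an absolute constant $C$,*

$$E\delta\le C\Big[E\|\hat\Sigma-I\|+\frac dn+\Big(\sum_hE(|x|^2\mid\tilde y=h)\min\{n^{-1},p_h\}\Big)^{1/2}\Big]. \tag{2.1}$$

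*Under* (DC.2), $E\delta\le C(d,\kappa)(H/n)^{1/4}$.

The proof is in the Appendix. The next result applies the argument of Duan and Li to each eigenvector.

THEOREM 2.2. *The slicing estimate satisfies*

$$\sup_{\mathcal M_H}EL(\hat\beta,\beta)\le\sum_{k=1}^KB(\lambda_k,\tau)+C(H/n)^{1/4},$$

*where $C$ depends only on $d$, $\kappa$, $\tau$ and $\lambda_K$.*

PROOF. By affine equivariance, take $\mu=0$ and $\Sigma=I$. Let $\Pi$ project onto the span of $\beta$. The matrix $\Lambda(\beta'x)$ acts as the identity on this span, so (1.1) and (DC.1) give

$$\Gamma\preceq\Lambda(\beta'x)\preceq\Pi+\tau(I-\Pi).$$

Suppose that $\delta\le\lambda_K/2$, and let $q_k$ be the $k$th unit eigenvector of $G$. Then

$$(\lambda_k-\delta)q_kq_k'\preceq G\preceq D=(1+\delta)\Pi+(\tau+\delta)(I-\Pi).$$

Evaluating both ends at $D^{-1}q_k$ gives $(\lambda_k-\delta)q_k'D^{-1}q_k\le1$. With $t_k=q_k'(I-\Pi)q_k$, this reads

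$$(\lambda_k-\delta)\Big(\frac{1-t_k}{1+\delta}+\frac{t_k}{\tau+\delta}\Big)\le1. \tag{2.2}$$

Hence $t_k\le B(\lambda_k,\tau)+C\delta$. The loss of $(q_1,\dots,q_K)$ is $\sum t_k$, and multiplication by $\hat\Sigma^{-1/2}$ changes it by at most $C\delta$. Therefore

$$L(\hat\beta,\beta)\le\sum_kB(\lambda_k,\tau)+C(K,\tau,\lambda_K)\,\delta. \tag{2.3}$$

With a larger constant, this also holds for $\delta>\lambda_K/2$. Now apply Lemma 2.1. □

**3. Least favorable designs.** Start with any joint law of $x$ and a finite label, and any unit vector $\beta$. We shall delete observations so that the label can be read from the fine digits of $\beta'x$. The label then becomes a function of $\beta'x$, while the coarse features of the law are unchanged.

The difficulty is (DC.1). If the digits are written at one scale $\ell$, a projection at an angle of order $\ell$ from $\beta$ can have a large index. We therefore use $J$ widely separated scales, each for a fraction $1/J$ of the observations. No projection is at the critical angle for more than one of them.

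Take integers $J,N\ge2$ and a frequency $\omega>0$. Cut each period $[i/\omega,(i+1)/\omega)$ into $J$ blocks of length $\ell_0=1/(J\omega)$. Cut the $j$th block into cells of length $\ell_j=\ell_0N^{-j}$, and write $j(z)=j$ for $z$ in that block. Give each cell $[z_0,z_0+\ell_j)$ a shift $U_{z_0}\in\mathbb R/\mathbb Z$, and define the *phase* on it by

$$\theta(z)=(z-z_0)/\ell_j+U_{z_0}\pmod 1.$$

The phase goes once around the circle on every cell.

Let $P$ be a law of $(x,l,r)$, where $l$ and $r$ take finitely many values. Assume that it has a density $p_{lr}(x)$ and that $E|x|^2<\infty$. Let the $\psi_l$ be probability densities of bounded variation on the circle. Define $P^*$ by

$$p^*_{lr}(x)=C_*^{-1}\,p_{lr}(x)\,\psi_l(\theta(\beta'x)), \tag{3.1}$$

where $C_*$ is the normalizing constant. An asterisk marks quantities computed under $P^*$.

LEMMA 3.1. *Fix $P$, $\beta$, the $\psi_l$ and $J$. Consider any sequence of parameters $(N,\omega,U)$ with $\omega\to\infty$.*

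(a) *We have $C_*\to1$. For every $P$-integrable $f(x,l,r)$ and every $j$,*

$$E^*[f\,1\{j(\beta'x)=j\}]\to Ef/J.$$

*In particular, $E^*f\to Ef$.*

(b) *Suppose also that $N\to\infty$, and let $b_N\to b$ be $d\times K$ matrices with orthonormal columns. Then*

$$\limsup\nu^*(b_N'x,r)\le\begin{cases}\nu(b'x,r),&\beta\notin\operatorname{span}b,\\ \nu(b'x,l,r)+1/J,&\beta\in\operatorname{span}b.\end{cases}$$

The proof is in the Appendix. Repeated use of the lemma turns a given law into a regression model with prescribed directions.

PROPOSITION 3.2. *Let $P$ be a law of $x$ and $y=(y_1,\dots,y_K)$. Assume that $y$ takes finitely many values, and that $x$ has a density and finite fourth moments. Let $\mathcal D_1,\dots,\mathcal D_K$ be finite sets of unit vectors, and let $S(b)$ be the set of $k$ for which $\operatorname{span}b$ meets $\mathcal D_k$. Assume that*

$$\sup_b\nu(b'x,y_{S(b)})<\tau. \tag{3.2}$$

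*Let $\eta>0$, and let $T$ be any $[0,1]$-valued statistic of $n$ observations. Then there is a law $Q\ll P$ such that:*

(i) *$\tau^{\sup}<\tau$ under $Q$;*

(ii) *for each $k$ and each $\beta\in\mathcal D_k$, $y_k$ is almost surely a function of $\beta'x$;*

(iii) *$|E_Qf-E_Pf|\le\eta$ whenever $f$ is a monomial in $x$ of degree at most four times the indicator of a value of $y$;*

(iv) *$E_QT\ge E_PT-\eta$.*

*If each $\mathcal D_k$ is a singleton and the joint density of $P$ is everywhere positive, then the design density of $Q$ is everywhere positive.*

PROOF. We use induction on the total number of vectors. If there are none, take $Q=P$. Otherwise remove one vector $\beta$ from some $\mathcal D_k$, and let $S^-(b)$ be defined from the reduced sets. Number the values of $y_k$ as $1,\dots,m$. Apply (3.1) with $l=y_k$, with $\psi_l=m1_{[(l-1)/m,\,l/m)}$ and with $\omega=N$. Under $P^*$, $y_k$ is a function of $\beta'x$. This property passes to every law that is absolutely continuous with respect to $P^*$.

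Choose $J$ so that $1/J$ is less than the gap in (3.2). We claim that, for large $N$ and all $U$, the law $P^*$ satisfies (3.2) with $S^-$ in place of $S$. If not, there is a sequence along which $b_N\to b$, the set $S^-(b_N)=S_0$ is constant and $\liminf\nu^*(b_N'x,y_{S_0})\ge\tau$. The sets $\mathcal D_i$ are finite, so $S_0\subset S(b)$. Moreover, $k\in S(b)$ if $\beta\in\operatorname{span}b$. Lemma 3.1(b), with $r=y_{S_0}$, therefore gives

$$\limsup\nu^*(b_N'x,y_{S_0})\le\nu(b'x,y_{S(b)})+1/J<\tau.$$

This contradiction proves the claim.

By Lemma 3.1(a), the moments in (iii) converge, and $C_*\to1$, uniformly in $U$. Now make the shifts independent and uniform. If $\beta'x_1,\dots,\beta'x_n$ lie in different cells, the average of $\prod_i\psi_{l_i}(\theta(\beta'x_i))$ over $U$ is one. The $P$-probability that two of them share a cell tends to zero. Hence the average of $E^*T$ over $U$ is at least $E_PT-o(1)$.

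For large $N$ and some $U$, then, $P^*$ satisfies (iii) and (iv) with $\eta/2$. Apply the induction hypothesis to $P^*$, again with $\eta/2$. For the last assertion, note that at every $x$ exactly one value of $y$ makes all $K$ factors $\psi$ positive. □

**4. Minimax risk.** We can now show that the constant in Theorem 2.2 is optimal. Estimators may be randomized.

THEOREM 4.1. *Let $q=\lfloor d/K\rfloor\ge2$. For every $\eta>0$ there is an $H_0$ such that, for all $H\ge H_0$, all $n$ and all estimators,*

$$\sup_{\mathcal M_H}EL(\hat\beta,\beta)\ge\sum_{k=1}^K\min\Big\{B(\lambda_k,\tau),\,1-\frac1q\Big\}-\eta. \tag{4.1}$$

*The inequality remains true under either one of the following changes:*

(a) *the class is restricted to everywhere positive design densities;*

(b) *the estimator is given the entire joint law of $(x,y)$.*

PROOF. Choose $s_k>0$ with $s_k^2$ smaller than the $k$th term of (4.1), but within $\eta/(2K)$ of it. Put $c_k=(1-s_k^2)^{1/2}$. By the definition of $B$, we can choose $\sigma_k$ with

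$$s_k^2\,\frac{1-\tau}{\tau}<\sigma_k^2<\frac{1-\lambda_k}{\lambda_k}. \tag{4.2}$$

Let $e_{ki}$, for $k\le K$ and $i\le q$, be distinct coordinate vectors. Under $P$, let $x\sim N(0,I)$ and

$$y_k^0=e_{k1}'x+\sigma_k\varepsilon_k,$$

with independent standard normal errors. Then $\operatorname{Var}E(e_{k1}'x\mid y_k^0)=1/(1+\sigma_k^2)>\lambda_k$. Let $y_k$ be a finite discretization of $y^0_k$ that preserves this inequality. Let $H_0$ be the number of values of $y=(y_1,\dots,y_K)$, and code these values as points in different slices. Then $P$ satisfies (DC.2) and (DC.3) strictly. Take

$$\mathcal D_k=\{c_ke_{k1}\pm s_ke_{ki}:2\le i\le q\}.$$

We verify (3.2). Let $\Pi$ project onto $\operatorname{span}b$, and let $F$ have columns $(I-\Pi)e_{k1}/\sigma_k$ for $k\in S(b)$. By normality,

$$\Lambda(b'x,y^0_{S(b)})=\Pi+F(I+F'F)^{-1}F'.$$

For $k\in S(b)$, pick $\beta_k\in\mathcal D_k\cap\operatorname{span}b$. The corresponding column of $F$ equals $(I-\Pi)(e_{k1}-c_k\beta_k)/\sigma_k$. The vectors $e_{k1}-c_k\beta_k$ are orthogonal and have lengths $s_k$. Thus $\|F\|\le\max_ks_k/\sigma_k$, and by (4.2),

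$$\nu(b'x,y_{S(b)})\le\frac{\|F\|^2}{1+\|F\|^2}\le\max_k\frac{s_k^2}{s_k^2+\sigma_k^2}<\tau. \tag{4.3}$$

Let $L_0$ be the loss computed with Euclidean angles. Draw $\beta=(\beta_1,\dots,\beta_K)$ uniformly from $\mathcal D_1\times\dots\times\mathcal D_K$. The mean of $\beta\beta'$ has eigenvalues $c_k^2\ge1/q$, and all its other eigenvalues are at most $1/q$. For any fixed subspace with projection $\hat\Pi$, the mean of $L_0=K-\operatorname{tr}(\hat\Pi\beta\beta')$ is therefore at least $\sum s_k^2$.

For (b), apply Proposition 3.2 to the sets $\mathcal D_k$ with a small tolerance. The resulting law $Q$ belongs to $\mathcal M_H$ with every one of these $\beta$ as its slope. Its covariance matrix is as close to $I$ as we wish, so $L$ is uniformly close to $L_0$. Whatever is reported at $Q$, some $\beta$ gives (4.1).

For (a), choose one of these $\beta$ with $E_PL_0(\hat\beta,\beta)\ge\sum s_k^2$. Apply the proposition to the singletons $\{\beta_k\}$ with a small tolerance. Take $T=L_0(\hat\beta,\beta)/K$, averaged over any randomization. Then $Q\in\mathcal M_H$ has a positive design density, and (iv) gives (4.1). □

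COROLLARY 4.2. *Let $R(n,H)$ be the minimax risk over $\mathcal M_H$. If $B(\lambda_K,\tau)\le1-1/\lfloor d/K\rfloor$, then*

$$\lim_{H\to\infty}\lim_{n\to\infty}R(n,H)=\frac{\tau}{1-\tau}\sum_{k=1}^K\frac{1-\lambda_k}{\lambda_k},$$

*and the slicing estimate attains this limit. For $K=1$, the limit is $\min\{B(\lambda_1,\tau),1-1/d\}$ for all $d\ge2$ and all $\lambda_1,\tau\in(0,1)$.*

PROOF. The inner limit exists by monotonicity in $n$. Combine Theorems 2.2 and 4.1. For $K=1$, the guess $\hat\Sigma^{-1/2}u$, with $u$ uniform on the sphere, has maximum risk tending to $1-1/d$. □

REMARK 4.1. A positive design density guarantees a unique smallest index space [Cook (1998)]. By part (a), the lower bound is therefore not merely a failure of identifiability. By part (b), knowledge of the design density or its score does not reduce the risk over the full class.

**5. Inference.** In this section $K=1$. The minimax theorem concerns a worst case, and we now ask what can be learned at a given law $P$. Let $\mathcal N(b)$ be the null hypothesis that (1.1) holds with $\beta\propto b$, together with (DC.1) and (DC.2). Under this hypothesis, $E(x\mid b'x,y)=E(x\mid b'x)$. Hence $b$ belongs to

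$$\mathcal I(P)=\{b:\nu(b'x,y)\le\tau\}.$$

This suggests a *double slicing test*. Fix nested finite partitions of the plane that generate the Borel sets, the $n$th having $H_n=o(n)$ cells. Carry out the slicing regression with $(b'x,y)$ as the response. Reject if the second eigenvalue exceeds $\tau+(H_n/n)^{1/8}$.

THEOREM 5.1. *The size of the double slicing test over $\mathcal N(b)$ tends to zero. Let $P$ be any law of $(x,y)$ that satisfies* (DC.1) *and* (DC.2), *and under which $x$ has a density given $y$.*

(i) *If $b\notin\mathcal I(P)$, the power of this test at $P$ tends to one.*

(ii) *If $b\in\mathcal I(P)$, then for every $n$ and every test $T$,*

$$E_PT\le\sup_{Q\in\mathcal N(b)}E_QT.$$

PROOF. By Lemma 2.1, the sample eigenvalue estimates its sliced population version with mean absolute error at most $C(H_n/n)^{1/4}$. That version is at most $\tau$ under $\mathcal N(b)$. Under $P$, it tends to $\nu(b'x,y)$ by martingale convergence. Markov's inequality now gives the size statement and (i).

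For (ii), we first reduce to finitely many values of $y$. Replace $y$ by a fine slice $\tilde y$, and then redraw $y$ given $\tilde y$, independently of $x$. The law $P$ has a density with respect to $dx\otimes P_y$, so by martingale convergence this changes $P$ arbitrarily little in total variation. Redrawing preserves $\mathcal N(b)$ and can be absorbed into the test. Also, $\nu(b'x,\tilde y)\le\tau$.

Next we make the inequalities strict. With a small probability $\rho$, replace $x$ by an independent $N(\mu,\Sigma)$ vector. Conditioning also on whether the replacement occurred shows that $\tau^{\sup}$ and $\nu(b'x,\tilde y)$ are now at most $(1-\rho)\tau$. The kurtosis is at most $(1-\rho)\kappa+3\rho<\kappa$.

Proposition 3.2, with $\mathcal D_1=\{b/|b|\}$, now gives a member of $\mathcal N(b)$ whose rejection probability falls short of $E_PT$ by an arbitrarily small amount. □

Inverting the test gives a confidence region that eventually excludes each direction outside $\mathcal I(P)$. Conversely, any region with uniform coverage $1-\alpha$ contains each direction in $\mathcal I(P)$ with $P$-probability at least $1-\alpha$.

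COROLLARY 5.2. *Let $P$ follow* (1.1) *with a normal design, and let $x$ have a density given $y$. Let $\lambda$ be the leading eigenvalue of $\Lambda(y)$. If $\lambda>\tau$, every $b\in\mathcal I(P)$ satisfies $\sin^2(b,\beta)\le B(\lambda,\tau)<1$. If $\lambda\le\tau$, then $\mathcal I(P)$ contains every direction orthogonal to $\beta$.*

PROOF. Take $\Sigma=I$ and unit vectors $b$ and $\beta$. For $b\in\mathcal I(P)$,

$$\lambda\beta\beta'=\Lambda(y)\preceq\Lambda(b'x,y)\preceq bb'+\tau(I-bb').$$

The first assertion follows as in (2.2). If $b$ is orthogonal to $\beta$, then $\Lambda(b'x,y)=bb'+\lambda\beta\beta'$. □

For every such link, then, all procedures break down by $\tau=\lambda$, which is the point at which (1.2) becomes vacuous. Consider $y=(\beta'x)^2+\varepsilon$ with normal errors, so that $\lambda=0$. Higher inverse moments identify $\beta$ under exact normality. But no test that is valid for some $\tau>0$ has any power against an orthogonal direction.

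EXAMPLE 5.1. In the normal linear model, the calculation in (4.3) shows that $\mathcal I(P)$ is exactly the cone (1.2). For other links it can be much smaller. Let $x\sim N(0,I)$ and $y=\operatorname{sign}(\beta'x)$. Let $b$ be a unit vector whose angle with $\beta$ has sine $s>0$ and cosine $c$. With $t=c\,b'x/s$,

$$\nu(b'x,y)=E\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}\ge4E\phi(t)^2\ge\frac{\sqrt2}{\pi}s.$$

The angular radius of $\mathcal I(P)$ is thus $O(\tau)$, whereas that of the cone is of order $\sqrt\tau$.

**6. Lipschitz links.** We keep $K=1$, write $\lambda=\lambda_1$ and let $d$ grow. The proofs for this section are in the Appendix.

6.1. *Consistency.* Let $\mathcal R_d(M,A)$ be the class of models with the following properties.

- The response takes values $1,\dots,H$, each with probability at least $1/M$. Each value is a slice.
- $P(y=h\mid x)=f_h(\beta'x)$, where $|\beta|=1$ and each $f_h$ is $A$-Lipschitz.
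- The design density lies between $\phi_d/M$ and $M\phi_d$, where $\phi_d$ is the standard normal density.
- Conditions (DC.1) and (DC.3) hold.

THEOREM 6.1. *Fix $M$, and let $1\le A\le d\le n$.*

(i) *The maximum risk of the slicing estimate over $\mathcal R_d(M,A)$ is at most $B(\lambda,\tau)+C(M,\lambda,\tau)\sqrt{d/n}$.*

(ii) *There is an estimator, based on exhaustive search, whose maximum risk tends to zero if $n/(d\log d)\to\infty$.*

In this class, therefore, the data contain enough information to remove the bias. The remaining obstacle is computation.

6.2. *Statistical queries.* A statistical query algorithm [Kearns (1998)] adaptively requests expectations $EF(x,y)$ of functions with $|F|\le1$. Each answer may be wrong by up to a stated tolerance. Its maximum risk is taken over models and over admissible answers.

THEOREM 6.2. *For every $\eta>0$ there is an $M$ with the following property. For every $a>0$ there is an $A$, not depending on $d$, such that for all large $d$, any algorithm making at most $d^a$ queries of tolerance $d^{-a}$ has maximum risk at least $B(\lambda,\tau)-\eta$ over $\mathcal R_d(M,A)$.*

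For given $\eta$ and $a$, the proof uses one fixed link. The design is one fixed bivariate law, supplemented by independent normal coordinates and then rotated.

6.3. *Polynomial time.* For unrestricted algorithms we need a complexity assumption. We use the following standard one, which concerns the shortest vector problem for lattices [Micciancio and Regev (2009)].

(LC) No polynomial-time quantum algorithm solves GapSVP within a polynomial approximation factor.

THEOREM 6.3. *Assume* (LC). *For every $\eta>0$ there is an $M$ with the following property. For every $0<\gamma<1$, any randomized estimator whose sample size and running time are polynomial in $d$ satisfies*

$$\limsup_{d\to\infty}\ \sup_{\mathcal R_d(M,d^\gamma)}E\sin^2(\hat\beta,\beta)\ge B(\lambda,\tau)-\eta.$$

Up to an arbitrarily small amount, slicing with $O(d)$ observations thus matches the best maximum risk of any efficient method with any polynomial number of observations.

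## APPENDIX

**Technical proofs.**

PROOF OF LEMMA 2.1. Let $X$ and $\hat X$ have columns $\sqrt{p_h}\,\xi_h$ and $\sqrt{\hat p_h}\,\hat\xi_h$, with zero columns for empty slices. Then $\Gamma=XX'$, $\hat\Gamma=\hat X\hat X'-\bar x\bar x'$ and $\|X\|\le1$. It follows that

$$\delta\le C(\|\hat X-X\|+|\bar x|^2+\|\hat\Sigma-I\|).$$

The $h$th column of $\hat X-X$ is $\sqrt{\hat p_h}(\hat\xi_h-\xi_h)+(\sqrt{\hat p_h}-\sqrt{p_h})\xi_h$. Conditioning on the labels shows that its expected squared length is

$$n^{-1}P(\hat p_h>0)\operatorname{tr}\operatorname{Cov}(x\mid\tilde y=h)+|\xi_h|^2E(\sqrt{\hat p_h}-\sqrt{p_h})^2.$$

This is at most $2E(|x|^2\mid\tilde y=h)\min\{n^{-1},p_h\}$, which proves (2.1).

Since $\min\{n^{-1},p_h\}\le(p_h/n)^{1/2}$, Cauchy's inequality bounds the sum in (2.1) by $(HE|x|^4/n)^{1/2}$. Under (DC.2), $E|x|^4\le\kappa d^2$ and $E\|\hat\Sigma-I\|\le C(d,\kappa)n^{-1/2}$. □

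PROOF OF LEMMA 3.1. (a) The function $\chi(z)=\psi_l(\theta(z))1\{j(z)=j\}-1/J$ is uniformly bounded and integrates to zero over each period. It therefore has a primitive that is $O(1/\omega)$. Integration by parts gives $\int F(x)\chi(\beta'x)\,dx\to0$ for smooth, compactly supported $F$. By approximation, the same holds for all $F\in L^1$. This proves (a).

(b) Take $\mu=0$. For $F\in L^1(\mathbb R^d)$, let $R_bF(t)$ be the integral of $F$ over $\{x:b'x=t\}$, so that $\|R_bF\|_1\le\|F\|_1$. Put $\alpha=|\beta-b_Nb_N'\beta|$. We need three facts about a fixed $F\in L^1$. In each of them the operators involved are uniformly bounded on $L^1$, so we may take $F$ smooth and compactly supported.

*Fact 1.* $\|R_{b_N}F-R_bF\|_1\to0$.

Indeed, $b_N=O_Nb$ for orthogonal matrices $O_N\to I$, and $F\circ O_N\to F$ in $L^1$.

*Fact 2.* If the $\chi_N$ are uniformly bounded and have primitives that are uniformly $o(\alpha)$, then $\|R_{b_N}[F\chi_N(\beta'x)]\|_1\to0$.

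The unit vector $v=(\beta-b_Nb_N'\beta)/\alpha$ is parallel to the sets $\{b_N'x=t\}$, and $\beta'v=\alpha$. Integration by parts along $v$ bounds the norm by $\alpha^{-1}o(\alpha)\|\nabla F\|_1$.

*Fact 3.* If the $g_N$ are uniformly bounded, have variation $o(1/\alpha)$ on each bounded interval, and $R_bF=0$, then $\|R_{b_N}[Fg_N(\beta'x)]\|_1\to0$.

On the support of $F$, the numbers $z=\beta'x$ and $\beta'b_Nb_N'x$ differ by at most $C\alpha$. Their images under $g_N$ differ by at most the variation of $g_N$ on $[z-C\alpha,z+C\alpha]$. The integral of this variation over a bounded range of $z$ is $o(1)$. We may therefore replace $g_N(\beta'x)$ by a bounded function of $b_N'x$. That function factors out of $R_{b_N}$, and Fact 1 applies.

It suffices to prove (b) along subsequences on which each $\alpha/\ell_j$ converges in $[0,\infty]$. There are two cases.

*Case 1: $\alpha/\ell_1\to\infty$.* Let $m=E(x\mid b'x,r)$ under $P$, and let $e=x-m$. The function $\psi_l\circ\theta-1$ integrates to zero on each cell, so it has a primitive that is $O(\ell_1)=o(\alpha)$. By Facts 1 and 2, for each $r$,

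$$\sum_lR_{b_N}[e\,p_{lr}\,\psi_l(\theta(\beta'x))]\to R_b\Big[\sum_le\,p_{lr}\Big]=0\quad\text{in }L^1.$$

This says that $E^*(e\mid b_N'x,r)\to0$ in mean. Since $dP^*/dP$ is uniformly bounded, $|e|^2$ is uniformly integrable under the laws $P^*$. The convergence therefore holds in mean square. By Jensen's inequality and (a),

$$\Lambda^*(b_N'x,r)\preceq E^*mm'+o(1)I\preceq\Lambda(b'x,r)+o(1)I.$$

Because $\Sigma^*\to\Sigma$, we obtain the bound $\nu(b'x,r)$. This suffices whether or not $\beta\in\operatorname{span}b$.

*Case 2: $\alpha/\ell_1$ is bounded.* Then $\alpha\to0$, so $\beta\in\operatorname{span}b$. Let $i$ be the largest index for which $\alpha/\ell_i$ is bounded. Now let $m=E(x\mid b'x,l,r)$ and $e=x-m$, so that $R_b[e\,p_{lr}]=0$ for all $l$ and $r$. Writing $j$ for $j(z)$, decompose $\psi_l(\theta)1\{j\ne i\}$ as $\chi_N+g_N$, where

$$\chi_N=(\psi_l(\theta)-1)1\{j>i\},\qquad g_N=\psi_l(\theta)1\{j<i\}+1\{j>i\}.$$

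If $i=J$, then $\chi_N=0$. Otherwise $\chi_N$ has a primitive that is $O(\ell_{i+1})=o(\alpha)$. The variation of $g_N$ on a bounded interval is $O(1/\ell_{i-1})$, and $\alpha/\ell_{i-1}=N^{-1}\alpha/\ell_i\to0$.

Facts 2 and 3 now show that $E^*(e1\{j\ne i\}\mid b_N'x,r)\to0$ in mean, and hence in mean square as before. What remains of $x$ is $m+e1\{j=i\}$. By (a), its second moment matrix under $P^*$ tends to $Emm'+J^{-1}Eee'$, since $Eme'=0$. Thus

$$\Lambda^*(b_N'x,r)\preceq\Lambda(b'x,l,r)+J^{-1}\Sigma+o(1)I,$$

which gives the second bound. □

PROOF OF THEOREM 6.1. The density bounds imply $M^{-1}I\preceq\Sigma\preceq MI$. They also make the standardized regressor sub-Gaussian, with a constant depending only on $M$. In standardized coordinates, therefore, $E\|\hat\Sigma-I\|\le C\sqrt{d/n}$ [Vershynin (2018), Theorem 4.7.1]. The sum in (2.1) is at most $M^2d/n$. Part (i) now follows from (2.3).

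For (ii), form a finite family $\mathcal F$ of functions $\tilde f(b'x)$ with values in $[0,1]^H$. Take $b$ from an $(\eta/A)$-net of the sphere. Take each $\tilde f_h$ from a uniform $\eta$-net of the $A$-Lipschitz functions on $[-1/\eta,1/\eta]$, extended by constants. Then

$$\log|\mathcal F|\le d\log(3A/\eta)+CA/\eta^2,$$

and some member of $\mathcal F$ is within $C\eta$ of $f(\beta'x)$ in $L^2$ of the design.

Let $\hat f(\hat b'x)$ be the least squares fit in $\mathcal F$ to the indicators of $y=h$, and let $\Delta$ be its squared $L^2$ error. Hoeffding's inequality gives $E\Delta\le C\eta^2+C(n^{-1}\log|\mathcal F|)^{1/2}$. This tends to zero if $\eta\to0$ slowly enough.

Let $s$ be the Euclidean sine of the angle between $\hat b$ and $\beta$. Under $\phi_d$, a Hermite expansion shows that a function of $\hat b'x$ explains at most a fraction $1-s^2$ of the variance of a function of $\beta'x$. Hence

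$$\Delta\ge M^{-1}s^2\sum_h\operatorname{Var}_{\phi}f_h\ge M^{-2}s^2\sum_h\operatorname{Var}f_h\ge M^{-3}s^2\lambda.$$

The last step uses $\lambda\le\sum_h|\Sigma^{-1/2}\operatorname{Cov}(x,f_h)|^2/p_h$ and Bessel's inequality. Finally, $\sin^2(\hat b,\beta)\le M^2s^2$. □

CONSTRUCTION FOR THEOREMS 6.2 AND 6.3. Choose $s>0$ with $B(\lambda,\tau)-\eta/2<s^2<B(\lambda,\tau)$, and put $c=(1-s^2)^{1/2}$. Choose $\sigma$ as in (4.2). Let $x\sim N(0,I_d)$ have first coordinate $w$. Let $\tilde y$ be a discretization of $w+\sigma\varepsilon$ into $H$ intervals with $\operatorname{Var}E(w\mid\tilde y)>\lambda$. Put $l=0$ with probability $\rho$, independently of everything else, and $l=\tilde y$ otherwise. Write $\pi_l(w)=P(l\mid x)$.

The reference law $P_0$ has a standard normal design and

$$P_0(y=h\mid x)=\bar\pi_h(w)=\pi_h(w)+\rho/H.$$

Fix $\rho>0$ so small that its leading eigenvalue exceeds $\lambda$.

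Let $\psi_0=1$, and let $\psi_1,\dots,\psi_H$ be smooth densities on the circle with disjoint supports. Let $\zeta_1,\dots,\zeta_H$ be a smooth partition of unity with $\int\zeta_h=1/H$ and with $\zeta_h=1$ on the support of $\psi_h$. Translates of one suitable pair of functions will do. Set all shifts to zero, so that $\theta(z)=\Theta(\omega z)$ for a Lipschitz map $\Theta$ of the circle that depends only on $J$ and $N$.

For a unit vector $v$ orthogonal to the first coordinate vector $e_1$, put $\beta=ce_1+sv$, $u=v'x$ and $z=\beta'x=cw+su$. Let $Q_v$ have link $f_h=\zeta_h\circ\theta$ and design density proportional to $D_0\phi_d$, where

$$D_0(w,u)=\sum_{l=0}^H\pi_l(w)\psi_l(\theta(z)).$$

This design is the $x$-marginal of (3.1). We have $\rho\le D_0\le\max\psi$, and

$$f_h(z)D_0(w,u)=\pi_h(w)\psi_h(\theta(z))+\rho\,\zeta_h(\theta(z)). \tag{A.1}$$

The index $\tau^{\sup}$ of $Q_v$ is the same for all $d\ge3$. Indeed, any direction lies in a three-dimensional space containing $e_1$ and $v$, and the coordinates orthogonal to that space are independent normals.

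As in (4.3), $\nu(\beta'x,l)<\tau$ under the normal law. Apply Lemma 3.1(b) in dimension three, with $r$ constant, and use compactness of the sphere. This yields $J$, $N$ and $\tau_1<\tau$ such that $\tau^{\sup}\le\tau_1$ for all large $\omega$. We fix these choices.

By (A.1) and the argument for Lemma 3.1(a), the covariance matrix, the slice probabilities and $\Gamma$ tend to their values under $P_0$ as $\omega\to\infty$. The convergence involves only $(w,u)$, so it is uniform in $d$. Consequently $Q_v\in\mathcal R_d(M,C\omega)$ for all large $\omega$, where $M$ and $C$ depend only on $\lambda$, $\tau$ and $\eta$.

PROOF OF THEOREM 6.2. Fix an integer $k\ge\max\{2,8a\}$. Keep the link, and replace $D_0$ by

$$D(w,u)=D_0(w,u)+1\{|u|\le1\}\sum_{h=1}^H\psi_h(\theta(z))\,r_{hw}(u).$$

Here the $r_{hw}$ are polynomials of degree at most $k$, chosen so that for all $w$ and $h$,

$$\int u^if_h(z)D(w,u)\phi(u)\,du=\bar\pi_h(w)\int u^i\phi(u)\,du,\qquad 0\le i\le k. \tag{A.2}$$

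For each $(h,w)$, this is a linear system for the coefficients of $r_{hw}$, with matrix $\int_{-1}^1u^{i+j}\psi_h(\theta(z))\phi(u)\,du$. The functions $\psi_h\circ\theta-1$ and $\zeta_h\circ\theta-1/H$ have primitives that are $O(1/\omega)$. Integration by parts in $u$ therefore shows that the matrix tends to the nonsingular Gram matrix $\int_{-1}^1u^{i+j}\phi$. By (A.1), the right side of the system tends to zero. Both limits are uniform in $w$.

The systems are thus solvable for large $\omega$, and $D/D_0\to1$ uniformly. By (A.2), $D\phi_d$ is a probability density with $\Sigma=I$. The slice probabilities and $\Gamma$ equal those of $P_0$.

The quadratic forms of $\Sigma$ and $\Sigma-\Lambda(b'x)$ are minimal mean squared prediction errors. Multiplying the density by $1+o(1)$ multiplies them by $1+o(1)$, uniformly in $b$. Hence (DC.1) still holds for large $\omega$. Fix such an $\omega$. The corrected laws, still called $Q_v$, belong to $\mathcal R_d(2M,A)$ with $A=C\omega$.

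The likelihood ratio $W_v=dQ_v/dP_0=f_yD/\bar\pi_y$ is bounded. By (A.2), for each $(w,y)$ the Hermite expansion of $W_v-1$ in $u$ has no terms of degree $k$ or less. Therefore

$$|E_0(W_v-1)(W_{\tilde v}-1)|\le C|v'\tilde v|^{k+1}.$$

Let $v$ and $\tilde v$ be independent and uniform. For a query $F$, put $\Delta_v=E_{Q_v}F-E_0F$. By Cauchy's inequality,

$$E_v|\Delta_v|=E_0\big[F\,E_v\{\operatorname{sign}(\Delta_v)(W_v-1)\}\big]\le C\big(E|v'\tilde v|^{k+1}\big)^{1/2}\le Cd^{-(k+1)/4}.$$

Answer each query with $E_0F$ whenever that is admissible. Fix the random seed of the algorithm, and let $\hat\beta_0$ be its unit output when every answer is $E_0F$. The probability over $v$ that one of these answers is inadmissible is at most $Cd^{2a-(k+1)/4}=o(1)$. Also, for large $d$,

$$E_v(\hat\beta_0'\beta)^2\le\max\{c^2,s^2/(d-1)\}=c^2.$$

The average risk is therefore at least $s^2-o(1)$. □

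PROOF OF THEOREM 6.3. We use the following consequence of Corollary 3.2 of Bruna, Regev, Song and Tang (2021). Let $v_0$ be uniform on the unit sphere in $\mathbb R^m$. Given $v_0$, consider independent pairs

$$g\sim N(0,I_m),\qquad t=2\sqrt m\,v_0'g+e\pmod1,\qquad e\sim N(0,m^{-2a}), \tag{A.3}$$

where $a>0$ is any constant. Under (LC), no polynomial-time test distinguishes such pairs from pairs in which $t$ is uniform and independent of $g$, with an advantage bounded away from zero. As usual, real numbers are handled to polynomially many digits.

Put $d=\lceil m^{1/\gamma}\rceil+1$ and $\omega=2\sqrt m/s$. For large $m$, the uncorrected laws $Q_v$ belong to $\mathcal R_d(M,d^\gamma)$. Suppose that a polynomial-time estimator, using $n$ observations, has maximum risk below $B(\lambda,\tau)-\eta$ for all large $d$. Normalize it so that $|\hat\beta|=1$. Since $\Sigma\to I$, we then have $E(\hat\beta'\beta)^2\ge c^2+\eta/4$ under every $Q_v$. Because $(\hat\beta'\beta)^2\le c^2+3|\hat\beta'v|$, it follows that

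$$E|\hat\beta'v|\ge\eta/12. \tag{A.4}$$

We turn the estimator into a test. Draw a uniform orthogonal matrix $O$ of order $d-1$, and process $nd$ input pairs as follows.

1. Extend $g$ to $\bar g\in\mathbb R^{d-1}$ by independent standard normal coordinates. Draw $w\sim N(0,1)$, and put $x=(w,O\bar g)$.
2. Draw $l$ with probabilities $\pi_l(w)$, and compute $\vartheta=\Theta(\omega cw+t)$.
3. Keep the observation with probability $\psi_l(\vartheta)/\max\psi$, and give it the label $h$ with probability $\zeta_h(\vartheta)$.

Each pair is kept with probability at least $\rho/\max\psi$, so at least $n$ are kept with probability $1-o(1)$. Run the estimator on the first $n$, and return $V=O'(\hat\beta_2,\dots,\hat\beta_d)'$. Return $V=0$ if too few are kept. Repeat the whole procedure with fresh pairs and a fresh $O$, obtaining $V_1$ and $V_2$. Decide in favor of (A.3) with probability $(V_1'V_2)^2$.

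If $t$ is uniform and independent of $g$, the generated data are independent of $O$. Then $V_1$ and $V_2$ are independent, rotationally invariant and of length at most one. Hence $E(V_1'V_2)^2\le1/(d-1)$.

Now suppose that (A.3) holds. Let $\bar v_0$ be $v_0$ padded with zeros, and put $v=(0,O\bar v_0)$. If $e$ were zero, we would have $\vartheta=\theta(\beta'x)$, and the retained observations would have law $Q_v$. The probabilities in step 3 are Lipschitz in $t$, with a constant not depending on $m$. The noise therefore changes the law of the generated data by at most $Cnd\,m^{-a}$ in total variation. Choose $a$ so that this tends to zero.

By (A.4), $E(|V'\bar v_0|\mid v_0)\ge\eta/13$ for large $m$. The two runs are independent given $v_0$, so, with $\|\cdot\|_F$ the Frobenius norm,

$$E[(V_1'V_2)^2\mid v_0]=\|E(VV'\mid v_0)\|_F^2\ge\big(E[(V'\bar v_0)^2\mid v_0]\big)^2\ge(\eta/13)^4.$$

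The test has an advantage bounded away from zero, which contradicts (LC). □
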